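# The Next Rendezvous Can Be Uncomputable: Limits of Timely Decision Making with Finite-State Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

In the timely decision-making model of Alaa and van der Schaar, a decision-maker buys samples of a Markov time series in order to predict an adverse event before it happens. Each sample determines an optimal date, or "rendezvous", for the next one. We show that this structure cannot be turned into an algorithm. We construct a time-homogeneous finite-state instance, with rational data and zero delay cost, that has no computable optimal policy. For any prescribed factor, the instance can be chosen so that the optimal waiting times cannot even be approximated within that factor. The unknown is one bit, the samples are noiseless, and the decision-maker has no influence on the time series. As the prior varies in one fixed model, the long and short waits of its optimal policies encode every nonempty effectively closed set of binary sequences, and comparing the Bayes risk with a rational number is undecidable. We give a matching upper bound for finite models with zero delay cost in which a missed deadline costs more than a false negative. There, policies of nearly optimal risk are computable, and the oracles that always suffice for exact optimality are precisely those that compute a completion of Peano arithmetic.

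## 1 Introduction

Scheduling the next test for a patient at risk involves a basic tension. A later test may say more, but the patient may deteriorate before it is taken. Alaa and van der Schaar [1] modeled this as a trade-off between *surprise* and *suspense*. They showed that an optimal policy can fix the next sampling date as soon as the current sample is seen, and they proposed a formula for that date based on stopping at the next sample.

Their rendezvous theorem is a statement about measurability: the next date is a function of what has been observed. In this paper we ask whether that function can be evaluated. We take a favorable setting, in which the time series is a finite continuous-time Markov chain with rational rates under each of the two hypotheses. We set the delay cost to zero, so that all time pressure comes from the adverse event.

Even here the answer is negative. We build a single model whose optimal policies carry out arbitrary computations through their choice of dates (Theorem 3). For one rational prior, none of its optimal policies is computable. With the prior as input, no algorithm approximates the first optimal date within a prescribed factor, and a promise that this date is unique does not allow any computable time bound (Corollary 1). Hence no refinement of the formula in [1] that an algorithm can evaluate is optimal in general. These results concern exact optimality, and Theorem 4 shows that they are tight for our class of models.

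**Related Works** Sequential testing under a random deadline was studied in [2]. A discrete-time extension with a choice of tests, whose value can be approximated by iteration, appears in [3]. For Wiener processes, optimal observation times have been characterized through one-step operators [4, 5]. For noisy Markov chains, structural results on when to sample are given in [6].

Undecidability is known for partially observable Markov decision processes [7], and for minimizing the number of observations needed to monitor a hidden Markov chain [8]. Those reductions start from probabilistic automata, and store the computation in a belief over many hidden states. With one static hidden bit and a controlled process, [9] proves NP-hardness and gives approximation algorithms; see also [10]. A recent preprint [11] proves undecidability for robust decision processes with a fixed unknown model. Like us, it uses an exact threshold to constrain a policy after infinitely many histories. In continuous time, time-bounded reachability for fully observed decision processes is decidable under Schanuel's conjecture [12]. These results do not settle our problem. We cannot assign a transition matrix to each action, because our actions are waiting times and all their matrices belong to one semigroup.

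We borrow several tools. Counter machines are from [13]. Storing counters as a product of powers, and checking them on side branches of a game, is a standard device for priced timed games [14]. Our realization of transition probabilities uses an intertwining of generators, in the spirit of [15] and of phase-type theory [16].

## 2 Timely Decision Making with a Finite-State Time Series

**Time Series Model** A hidden bit $\Theta$ equals 1 with probability $p\in(0,1)$. The time series $X(t)$ starts from a known state and moves in a finite set of rational numbers. Given $\Theta=0$, it has generator $Q_0$, and the time $\tau$ of the adverse event is infinite. Given $\Theta=1$, it is killed at $\tau$ and has subgenerator $Q_1$, whose row sums are negative. We write $P_\theta(x,y)$ for the entries of $e^{tQ_\theta}$, viewed as functions of
$$s=e^{-t}.$$
We keep the absolute continuity and monotonicity assumptions of [1]:

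- **(A1)** Every jump that is possible under $Q_0$ is possible under $Q_1$.
- **(A2)** For every $t>0$, the probability $\mathbb P(\tau\le t\mid X(0)=x,\Theta=1)$ is strictly increasing in $x$.

**Information** A sample reveals the current state exactly. The adverse event is observed for free and ends the process. We describe a posterior belief $\mu$ by its odds $\ell=\mu/(1-\mu)$. If a sample finds $y$ at time $t$ after a sample that found $x$, the odds are multiplied by $P_1(x,y)/P_0(x,y)$.

**Policies and Risks** The decision-maker pays $C_s$ per sample, $C_0$ for wrongly declaring 1, and $C_1$ for wrongly declaring 0. She pays $C_r$ if the event precedes her declaration. The least expected loss is denoted by $R^*(p)$.

> **Finite models.** A *finite model* consists of an initial state, rational matrices $Q_0,Q_1$ satisfying (A1) and (A2), and positive rational costs with $C_r>C_1$. The delay cost $C_d$ of [1] is zero.

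Between samples the only news is survival. Since $C_r>C_1$, it never pays to wait without taking a further sample. A policy therefore maps each *history*, meaning a finite sequence of sampled states, either to a declaration or to the *gap* before the next sample.

Once survival under $\Theta=1$ has probability below $1-C_1/C_r$, a gap is worse than declaring 0. So gaps can be restricted to a computable interval $[0,t_{\max}]$. Losses are nonnegative, so the Bellman equation holds, and a policy is optimal exactly when it takes a Bellman-optimal action after every history of positive probability [17].

**Computability** Let $\mathcal P_e$ be the set of sequences in $\{1,2\}^{\mathbb N}$ that have no prefix among the strings enumerated by program $e$. These are the *effectively closed sets*. It is undecidable whether $\mathcal P_e$ is empty.

An oracle has *PA degree* if it computes a member of every nonempty $\mathcal P_e$. Equivalently, it computes a complete consistent extension of Peano arithmetic. No such oracle is computable, and some nonempty $\mathcal P_e$ consists entirely of such oracles [18, 19].

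## 3 Complexity of the Optimal Policy

Fix an integer $\rho\ge2$. For a small rational $\varepsilon\in(0,1/42]$, we use the costs
$$C_0=1,\qquad C_1=2,\qquad C_s=\tfrac16-\varepsilon,\qquad C_r=2+C_s .$$
If $R$ is the optimal risk from state $x$ at odds $\ell$, define the *gain* $U(x,\ell)=2\ell-(1+\ell)R$. Then $0\le U\le2\ell$. Because $C_r=C_1+C_s$, the survival probability cancels from the Bellman equation, which becomes
$$U(x,\ell)=\max\{0,\;2\ell-1,\;K(x,\ell)\},\qquad K(x,\ell)=\sup_s G(x,\ell,s),$$
$$G(x,\ell,s)=-C_s(1+\ell)+\sum_y P_0(x,y)\,U\!\left(y,\ \ell\,\frac{P_1(x,y)}{P_0(x,y)}\right).\tag{1}$$
We call the $y$-th summand the *contribution* of $y$. It is read as $2\ell P_1(x,y)$ when $P_0(x,y)=0$.

Our starting point is a simple trade-off. Suppose that a symptom is still present at time $t$ with probability $s$ under $\Theta=1$, and with probability $s^2$ under $\Theta=0$. Sampling once, and declaring 1 if the symptom is present, has gain
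$$W(\ell)-(\ell-s)^2,\qquad\text{where}\quad W(\ell)=\ell^2-C_s(1+\ell).$$
The best date has $s=\ell$, so it copies the belief exactly. A rare observation whose likelihood ratio depends on the date can then perform arithmetic on the belief. We arrange such observations so that the gain $W$ is attainable exactly when a certain game can be won.

### 3.1 The Posterior Belief Process

> **Scaling games.** Let $\Lambda=\{\frac23,\frac32,\frac45,\frac54\}$. A *scaling game* has a finite set $S$ of nodes. Each node $x$ has two moves $j\in\{1,2\}$. A move has a test, which is "true", "false" or "$z=1$". It also has a successor $\sigma(x,j,\lambda)\in S\cup\{\text{accept}\}$ for each $\lambda\in\Lambda$.
>
> The game is played with a ceiling $b\ge1$. At position $(x,z)$, where $z>0$, the player loses if $z>b$ or if neither test holds. Otherwise she picks a move whose test holds, and an opponent picks $\lambda$. She wins if the successor is "accept". If not, play continues from $(\sigma(x,j,\lambda),\lambda z)$. She also wins every infinite play.

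A *type* is one of the ten pairs $\kappa=(j,\lambda)$ with $\lambda\in\Lambda\cup\{*\}$. We introduce a *guard* $g_\kappa$ of each type. We set $\sigma(x,\kappa)=g_\kappa$ when $\lambda=*$ or when the successor is "accept". Nodes and guards together are called *targets*.

Replace each node by copies that record the last pair $(j,\lambda)$ and a parity bit. We may then assume that every target has a type, that $\sigma(x,\kappa)$ has type $\kappa$, and that $\sigma(x,\kappa)\ne x$.

**The likelihood ratios.** Put
$$\rho_1=1,\quad \rho_2=\rho,\quad h_j=s^{\rho_j},\quad s_j=2^{-1/\rho_j},\quad \delta=\frac{\varepsilon}{200},\quad \ell(z)=\frac1{2+\delta z}.$$
The register $z$ will be stored as the odds $\ell(z)$, and move $j$ will be the gap at which $h_j=\ell(z)$. Define
$$L_{(j,\lambda)}=\lambda+2(1-\lambda)h_j\quad(\lambda\in\Lambda),\qquad L_{(j,*)}=2h_j-(h_j-\tfrac14)(h_j-\tfrac12)^2 .$$
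These polynomials satisfy $0<L_\kappa\le2$ on $[0,1]$. Those of move $j$ equal 1 at $s_j$. They differ from 1 at $s_{3-j}$, where $h_j\le\frac14$ or $h_j\ge0.7$. For $\lambda\in\Lambda$,
$$h_j=\ell(z)\quad\Longrightarrow\quad \ell(z)/L_{(j,\lambda)}=\ell(\lambda z).\tag{2}$$

Let $a=2\rho+1$ and $\varphi=s^a(1-s)$. For a node $x$ and a target $y$ of type $\kappa$, set
$$f_0^{xy}=\varphi L_\kappa^2,\qquad f_1^{xy}=\begin{cases}\varphi L_\kappa&\text{if }y=\sigma(x,\kappa),\\ \varphi L_\kappa\,(1+100s)&\text{otherwise.}\end{cases}$$
Let $T_{xj}$ be $0$, $1$ or $(h_j-\ell(1))^2$ when the test of move $j$ at $x$ is "true", "false" or "$z=1$", respectively. Set
$$\chi_0^{xj}=\varphi\,(5h_j^2-sT_{xj}),\qquad \chi_1^{xj}=-10\varphi h_j .$$

Write $\partial=d/dt=-s\,d/ds$. Each $f=f_\theta^{xy}$ has the form $s^au$, where $u>0$ on $[0,1)$, $u(1)=0$, and $\partial u>0$ near $s=1$. Hence there is a number $q^*>a$, depending only on $\rho$, such that for all $q',m\ge q^*$ the polynomials
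$$\begin{aligned}s^{-a}(\partial+q')f&=\partial u+(q'-a)u,\\ s^{-a}(\partial+m)(\partial+q')f&=\partial^2u+(m+q'-2a)\,\partial u+(m-a)(q'-a)u\end{aligned}\tag{3}$$
are strictly positive on $[0,1]$.

**The remaining constants.** Independently of $\varepsilon$, fix an even integer $d\ge q^*$ such that $0.99^d\le10^{-6}$ and $m_d:=\max_s s(1-s^d)\ge0.999$. This maximum is attained at a unique point $s_g$, and $s_g>0.99$. Choose a rational $c\in(\frac12,1)$ such that $h_g=cs(1-s^d)$ has maximum
$$h^*\in\left[\tfrac12+\tfrac{\delta^2}7,\ \tfrac12+\tfrac{\delta^2}6\right].$$
Choose an integer $q\ge\max\{q^*,1/\varepsilon,\rho+33\}$, and put
$$q_1=q,\qquad q_0=q+5\rho,\qquad\gamma_1=32,\qquad\gamma_0=1 .$$

By Bernstein's theorem [20], a polynomial that is strictly positive on $[0,1]$ has strictly positive coefficients in the basis $\binom nk s^k(1-s)^{n-k}$ for all large $n$. Choose $n\ge6\rho+2$ so that this holds for all the polynomials (3) with $q'\in\{q_0,q_1\}$ and $m\in\{q_0,q_1,d+2,d+3\}$. From now on, constants in $O(\cdot)$ depend only on $\rho$ and $d$.

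**The reference chain.** The *active states* are the targets, three states $A,B,g'$, and *clock states* $(x,k)$ for $x\in S$ and $0\le k\le n$. All states $(x,0)$ are identified with one clock state $o$. With $\nu=2-\theta$, the following rates define a subgenerator $M_\theta$ on the active states. "Out" is the rate of leaving this set.

| From | To $B$ | Out | Other jumps |
|---|---|---|---|
| $B$ | | $\nu$ | |
| $A$ | $\nu(\rho-1)$ | $\nu$ | |
| $(x,k)$ | $\nu(\rho-1)$ | $\nu$ | $k$ to $(x,k-1)$; $a-\nu\rho$ to $A$ |
| $x\in S$ | $\nu(\rho-1)$ | $\nu$ | $\gamma_\theta$ to $(x,n)$; $q_\theta-\nu\rho-\gamma_\theta$ to $A$ |
| $g_\kappa$, $\theta=1$ | $cd$ | $(1-c)d+1$ | $2$ to $g'$ |
| $g'$, $\theta=1$ | $cd$ | $(1-c)d+1$ | |
| $g_\kappa$, $\theta=0$ | $0$ | $(1-c^2)d+2$ | $c^2d$ to $g'$ |
| $g'$, $\theta=0$ | $2d$ | $2$ | |

Write $\bar P_\theta=e^{tM_\theta}$ and $\beta_k(s)=s^a\binom nk s^k(1-s)^{n-k}$. From a node $x$,
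$$\bar P_\theta(x,x)=s^{q_\theta},\qquad \bar P_\theta(x,(x,k))=\gamma_\theta\int_0^te^{-q_\theta(t-t')}\beta_k(e^{-t'})\,dt',\qquad \bar P_\theta(x,B)=s^\nu-s^{\nu\rho}.\tag{4}$$
The node, its clock states and $A$ have total probability $s^{\nu\rho}$. The clock states have total probability at most $32\varepsilon$, and each of them has $\bar P_1\ge32\bar P_0$.

From a guard $g_\kappa$, the probabilities of $(g_\kappa,g',B)$ are
$$\big(s^{d+3},\ s^{d+1}(1-s^2),\ h_g\big)\ \text{ if }\theta=1,\qquad \big(s^{d+2},\ c^2s^{d+2}(1-s^d),\ h_g^2\big)\ \text{ if }\theta=0.\tag{5}$$
Their sums are $s(s^d+c(1-s^d))$ and $s^2(s^d+c^2(1-s^d))$. The first sum is strictly larger for $0<s<1$.

**The intended responses.** The final model has two further states, called *sinks*. For each node $x$ and move $j$, we divide all states into three classes.

- The *live* states are the five states $\sigma(x,j,\lambda)$ with $\lambda\in\Lambda\cup\{*\}$.
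- The *negative* states are the sinks, the state $B$ if $j=2$, and those successors $\sigma(x,\kappa)$ of the other move for which $L_\kappa(s_j)>1$.
- All other states are *positive*.

Define weights $(\omega_0^{xj},\omega_1^{xj})$ to be $(-C_s,-C_s)$ on live states, $(0,0)$ on negative states, and $(-1,2)$ on positive states.

**Theorem 1 (Prescribed belief updates).** *Fix a scaling game and the constants above. For every sufficiently small rational $\eta>0$, there is a finite model on the active states and two sinks with the following properties at all times.*

1. *From $A$, $B$ or a guard, $P_\theta=\bar P_\theta$ on the active states. From a node, the sum of $|P_\theta-\bar P_\theta|$ over the active states is at most $\varepsilon$.*
2. *The time series never jumps out of a sink. From an active state $x$, each sink has probability at most $\frac12\big(1-\sum_{y\text{ active}}P_\theta(x,y)\big)$, with equality for $\theta=0$.*
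3. *For a node $x$ and a target $y$, we have $P_\theta(x,y)=s^{q_\theta}\mathbf 1_{\{y=x\}}+\eta f_\theta^{xy}$. If $y$ is a clock state or $g'$, then $P_1(x,y)\ge32P_0(x,y)$.*
4. *For a node $x$ and a move $j$,*
$$\sum_y\omega_0^{xj}(y)P_0(x,y)=-h_j^2+\eta\chi_0^{xj},\qquad\sum_y\omega_1^{xj}(y)P_1(x,y)=2h_j+\eta\chi_1^{xj}.$$

**Proof:** We construct rational matrices $E_\theta$ whose only nonzero rows are those of clock states, and we put
$$N_\theta=(\mathrm{Id}+\eta E_\theta)^{-1}M_\theta(\mathrm{Id}+\eta E_\theta).$$
If $x$ is not a clock state, then row $x$ of $(\mathrm{Id}+\eta E_\theta)^{-1}$ is that of the identity. Therefore
$$e^{tN_\theta}(x,\cdot)=\bar P_\theta(x,\cdot)+\eta\,(\bar P_\theta E_\theta)(x,\cdot).\tag{6}$$
The matrix $N_\theta$ will be the active block of $Q_\theta$. Identity (6) is exact, although the new chain can return to a node many times between samples.

*Step 1: the matrices $E_\theta$.* Suppose that $f$ is $s^a$ times a polynomial of degree at most $n$, and that $f(1)=0$. Define numbers $[f]_k$ by $(\partial+q_\theta)f=\gamma_\theta\sum_k[f]_k\beta_k$. Solving this differential equation and using (4) gives
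$$f=\sum_k[f]_k\,\bar P_\theta(x,(x,k)).\tag{7}$$
For $i=(x,k)$, set
$$E_\theta(i,y)=\begin{cases}[f_\theta^{xy}]_k&\text{if $y$ is a target,}\\ \xi_y&\text{if $y=g'$ or $y$ is a clock state other than $o$,}\\ (n+1-k)\,\xi_o&\text{if }y=o.\end{cases}$$
The constants $\xi_y>0$ are chosen in Step 2 and do not depend on $\theta$. By the choice of $n$, all these entries are positive. We determine $E_\theta(i,A)$ and $E_\theta(i,B)$ from the two equations
$$\sum_{y\text{ active}}\omega_\theta^{xj}(y)E_\theta(i,y)=[\chi_\theta^{xj}]_k,\qquad j=1,2.\tag{8}$$
This system is triangular and nonsingular, since $A$ is positive for both moves while $B$ is positive only for $j=1$.

We must check that the row of $o=(x,0)$ does not depend on $x$. We have $[f]_0=(q_\theta-a)\gamma_\theta^{-1}(s^{-a}f)(0)$. Thus $[\chi_\theta^{xj}]_0=0$, and $[f_\theta^{xy}]_0$ depends only on the type of $y$. Exactly one target of each type is a successor of $x$, and its weight depends only on the type and on $j$. All other targets are positive. Hence (8) for $k=0$ is the same system for every $x$.

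*Step 2: the rates are nonnegative.* We drop the index $\theta$. The rows of $N$ at $A$, $B$, $g'$ and the guards equal those of $M$. At a node,
$$N(x,\cdot)=M(x,\cdot)+\eta\gamma E((x,n),\cdot).$$
Its off-diagonal entries are positive for small $\eta$, because $M(x,A)$ and $M(x,B)$ are positive.

For a clock state $i=(x,k)$, we use $N=M+\eta(ME-EM)+O_{M,E}(\eta^2)$. Again $M(i,A)$ and $M(i,B)$ are positive. It suffices to make $(ME-EM)(i,y)$ positive for every $y\notin\{i,A,B\}$. Let $m_y=-M(y,y)$.

- If $y$ is a target, then $M$ has no jump into $y$, and the entry is
$$k[f^{xy}]_{k-1}-(a+k)[f^{xy}]_k+m_y[f^{xy}]_k .$$
Since $\partial\beta_k=(k+1)\beta_{k+1}-(a+k)\beta_k$, this is the coefficient of $\beta_k$ in $\gamma_\theta^{-1}(\partial+m_y)(\partial+q_\theta)f^{xy}$. It is positive by the choice of $n$.
- If $y=g'$ or $y$ is a clock state other than $o$, the entry is
$$(m_y-a)\xi_y-\sum_{y'\ne y}E(i,y')M(y',y).$$
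Here $m_y>a$. The jumps of $M$ form an acyclic graph, and none leads from $A$, $B$ or $o$ to $y$. We can therefore choose the $\xi_y$ in topological order, each large enough for all $i$ and both values of $\theta$.
- If $y=o$ and $k\ge1$, the entry is $k\xi_o-\sum_{x'\in S}\xi_{(x',1)}$. It is positive for large $\xi_o$.

For small $\eta$, the rows of $N_\theta$ at nodes and clock states thus have strictly positive off-diagonal entries. We also take $\eta$ so small that each row of $\eta E_\theta$ has absolute sum at most $\varepsilon$, and that
$$\mathrm{out}_\theta(y):=-\sum_{y'}N_\theta(y,y')>\tfrac34\quad\text{for every active }y.$$

*Step 3: the sinks and the deadline.* Call the sinks $\bot_0$ and $\bot_1$. Under $\Theta=0$, an active state $y$ jumps to each sink at rate $\mathrm{out}_0(y)/2$.

Give the active states distinct rational values $v(y)$ close to $\frac12$, and set $v(\bot_0)=0$ and $v(\bot_1)=1$. These are the values taken by $X$. Under $\Theta=1$, the sinks $\bot_0$ and $\bot_1$ are killed at rates $\frac14$ and $\frac12$, and
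$$Q_1(y,\bot_1)=-\tfrac12v(y)-(N_1v)(y),\qquad Q_1(y,\bot_0)=-\tfrac14(1-v(y))-\big(N_1(1-v)\big)(y).$$
If $v$ were $\frac12$ on all active states, both rates would lie strictly between $0$ and $\mathrm{out}_1(y)/2$. We choose the values close enough to $\frac12$ that this remains true, which gives property 2.

By construction, $Q_1v=-v/2$ and $Q_1(1-v)=-(1-v)/4$. So the row sums of $Q_1$ are negative, and the survival probability from $y$ is
$$(1-v(y))\,e^{-t/4}+v(y)\,e^{-t/2}.$$
This proves (A2). Condition (A1) follows from the table, Step 2, and the positivity of the sink rates. Properties 1, 3 and 4 follow from (4) and (6)–(8). ∎

### 3.2 The Optimal Rendezvous

We work in the model of Theorem 1, with $\varepsilon$ sufficiently small and $\eta\le\delta^6/40$. The decision-maker may sample at any date and may keep sampling after any observation, so we must show that she prefers the intended behavior. Call $A$, $B$ and the targets *regular*.

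**Lemma 1 (When to stop).** *In every state it is optimal to declare 1 if $\ell\ge6$, and to declare 0 if $\ell\le\frac1{13}$. In a sink it is always optimal to stop. If $\Delta\ge0$ and $K(y,\frac12)\le\Delta$, then*
$$K(y,\ell)\le(2\ell-1)_++\Delta-C_s\,|\ell-\tfrac12|\qquad\text{for all }\ell\ge0.\tag{9}$$

**Proof:** Equation (1) gives $K\le2\ell-C_s(1+\ell)$. Since $C_s\ge\frac17$, the first claim follows. In a sink, samples reveal nothing beyond survival, so any policy is dominated by an immediate declaration.

The function $K(y,\cdot)$ is convex, being a supremum over policies of affine functions. The bound just given shows that $K(y,0)\le-C_s$ and that all slopes are at most $2-C_s$. The chord over $[0,\frac12]$ gives (9) to the left of $\frac12$, and the slope bound gives it to the right. ∎

**Lemma 2 (When to sample).** *Fix closed intervals $\mathcal W_1,\mathcal W_2,\mathcal W_g$ containing $s_1,s_2,s_g$ in their respective interiors. Every regular state has $K(y,\frac12)\le O(\varepsilon)$. If $\varepsilon$ is small and $|\ell-\frac12|\le\varepsilon$, then $G(y,\ell,s)<0$ when $y$ is a node and $s\notin\mathcal W_1\cup\mathcal W_2$, and also when $y$ is a guard and $s\notin\mathcal W_g$.*

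**Proof:** Let $\Delta\le1$ be the maximum of $K(y,\frac12)_+$ over regular states. By Lemma 1, a regular state contributes at most $(2\ell P_1-P_0)_++\Delta P_0$ to (1), and a sink contributes $(2\ell P_1-P_0)_+$. Any state contributes at most $2\ell P_1$. Starting from a regular state, the total $P_0$-probability of the regular states is at most $s^2+\varepsilon$.

We claim that, for regular $y$ and $|\ell-\frac12|\le\varepsilon$,
$$G(y,\ell,s)\le\Gamma_y(s)-\tfrac14+\Delta s^2+O(\varepsilon),\tag{10}$$
with the functions $\Gamma_y$ defined below.

Suppose first that $y$ is a node, $A$ or $B$. Up to $O(\varepsilon)$, a sink has $P_1\le(1-s)/2$ and $P_0=(1-s^2)/2$, so the sinks contribute $O(\varepsilon)$. The clock states, $g'$ and the targets other than $y$ have total probability $O(\varepsilon)$. If $y$ is a node, then at $y$ itself
$$\bar P_1-\bar P_0=s^q-s^{q+5\rho}\le5\rho/q=O(\varepsilon).$$
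Starting from a node or from $A$, the difference $\bar P_1-\bar P_0$ is at most $h_2-h_2^2$ at $A$, and equals $(h_1-h_1^2)-(h_2-h_2^2)$ at $B$. Starting from $B$, it equals $h_1-h_1^2$ at $B$. So (10) holds with
$$\Gamma_y=\max_j\,(h_j-h_j^2).$$

Now suppose that $y$ is a guard. By (5), both $y$ and the sinks have $P_1\le P_0$, while $B$ has $P_1-P_0=h_g-h_g^2$. The posterior odds at $g'$ are
$$\frac{\ell\,(1-s^2)}{c^2s\,(1-s^d)}.$$
This decreases in $s$ and is below $\frac1{13}$ at $s=0.99$. Hence $g'$ contributes nothing for $s\ge0.99$, and at most $2\cdot10^{-6}$ otherwise. Put $\tilde h=s(1-s^d)/(2m_d)$, so that $h_g=\tilde h+O(\varepsilon)$. Then (10) holds with
$$\Gamma_y=\tilde h-\tilde h^2+2\cdot10^{-6}\,\mathbf 1_{\{s\le0.99\}}.$$
For $s\le0.99$ we have $\tilde h\le0.496$, and therefore $\Gamma_y<\frac14$.

In both cases $\Gamma_y$ is upper semicontinuous on $[0,1]$, independent of $\varepsilon$, at most $\frac14$, and zero at $s=1$. It equals $\frac14$ only at $s_1,s_2$ in the first case, and only at $s_g$ in the second. In particular, $(\frac14-\Gamma_y)+(1-s^2)$ is bounded below by a constant $c_0>0$.

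If $\Delta>0$, choose $y$ and $s$ with $G(y,\frac12,s)\ge\Delta-\varepsilon$. Then (10) gives
$$c_0\Delta\le(\tfrac14-\Gamma_y(s))+\Delta(1-s^2)\le O(\varepsilon).$$
So $\Delta=O(\varepsilon)$. Outside the given intervals, $\Gamma_y$ is bounded away from $\frac14$, and (10) gives the second claim. ∎

We now compute the shortfall from the parabola $W$. Put
$$F(y,\ell)=W(\ell)-U(y,\ell),\qquad I=\{\ell:|\ell-\tfrac12|\le50\delta\}.$$
Since $W(\frac12)=\frac32\varepsilon$ and $50\delta=\varepsilon/4$, we have
$$W(\ell)-(2\ell-1)_+\ge\varepsilon\qquad\text{on }I.\tag{11}$$

**Lemma 3 (An exact recursion).** *The intervals of Lemma 2 can be chosen, depending only on $\rho$ and $d$, so that the following holds for small $\varepsilon$ and all $\ell\in I$. At a guard,*
$$F(g_\kappa,\ell)=(\ell-h^*)_+^2.\tag{12}$$
*At a node $x$, for $s\in\mathcal W_j$, the difference $W(\ell)-G(x,\ell,s)$ equals*
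$$H_j(x,\ell,s)=(1-5\eta\varphi)(\ell-h_j)^2+\eta\varphi\Big[sT_{xj}+\sum_{\kappa=(j,\cdot)}L_\kappa^2\,F\big(\sigma(x,\kappa),\ell/L_\kappa\big)\Big].\tag{13}$$
*Consequently, $F(x,\ell)$ is the smaller of $W(\ell)-(2\ell-1)_+$ and $\min_j\min_{s\in\mathcal W_j}H_j(x,\ell,s)$.*

**Proof:** Start from a node with $\ell=\frac12$ and $s=s_j$, and let $\varepsilon\to0$. The posterior odds behave as follows.

- At $A$ they tend to $1/(2s^\rho)\ge1$.
- At $B$ they tend to $1/(2(s+s^\rho))$, which is above $\frac12$ for $j=1$ and below $\frac12$ for $j=2$.
- At a sink they are asymptotically at most $1/(2(1+s))<\frac12$.
- At a successor of the other move they equal $1/(2L_\kappa(s_j))\ne\frac12$.

Choose disjoint intervals $\mathcal W_j\subset[\frac25,1)$ so small that these quantities stay bounded away from $\frac12$ and that $s^{5\rho}\le\frac1{16}$. For small $\varepsilon$, Lemmas 1 and 2 show that stopping is optimal in all these states. The declaration is 1 in the positive states and 0 in the negative ones.

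Every remaining state that is not live has $P_1\ge16P_0$, by property 3 of Theorem 1. Its posterior odds exceed 6, so declaring 1 is optimal there.

Thus a state that is not live contributes $\omega_0P_0+\ell\omega_1P_1$. A live state $y$ of type $\kappa$ has $P_0=\eta\varphi L_\kappa^2$ and $P_1=\eta\varphi L_\kappa$, so it contributes
$$\omega_0P_0+\ell\omega_1P_1+\eta\varphi\ell^2-\eta\varphi L_\kappa^2F(y,\ell/L_\kappa).$$
Summing these terms and using property 4 gives (13). Lemma 2 excludes all other gaps, because $U\ge0$.

Now start from a guard, with $s$ in a small interval $\mathcal W_g\subset(0.99,1)$. By (5), the posterior odds are near 1 at $B$ and at most $\frac1{13}$ at $g'$. At the guard and at the sinks, they are below $\frac12$ by a fixed margin. It is therefore optimal to declare 1 at $B$ and 0 elsewhere, which gives
$$G=W(\ell)-(\ell-h_g)^2.$$
For small $\varepsilon$, the range of $h_g$ on $\mathcal W_g$ contains $[\frac12-\varepsilon,h^*]$. Maximizing over $s$, and using (11) and Lemma 2, gives (12). ∎

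**Theorem 2 (Rendezvous as moves).** *For sufficiently small $\varepsilon$ and $\eta$, there is a ceiling $b>1$ such that the following holds for every node $x$ and every $z\in(0,b]$.*

1. *$U(x,\ell(z))\le W(\ell(z))$, with equality if and only if $(x,z)$ is winning.*
2. *At a winning position, the optimal actions are exactly the gaps $\ln(2+\delta z)/\rho_j$ for the winning moves $j$.*
3. *After such a gap, each $\sigma(x,j,\lambda)$ with $\lambda\in\Lambda$ is observed with positive probability, and the odds then become $\ell(\lambda z)$.*

**Proof:** The shortfall $F$ is negative at some odds far from $\frac12$. We first show that the decision-maker cannot profit by steering her belief there.

*Step 1: confinement.* The bounds $U(y,\ell')\le2\ell'$ and $L_\kappa\le2$ give $L_\kappa^2F(y,\ell/L_\kappa)\ge-4$ for $\ell\in I$. Hence
$$H_j\ge\tfrac12(\ell-h_j)^2-20\eta.\tag{14}$$
In particular, $F\ge-20\eta$ on $I$ at every target.

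Let $J=\{\ell:|\ell-\frac12|\le8\delta\}$. We claim that
$$\ell\in J\text{ and }H_j(x,\ell,s)\le0\quad\Longrightarrow\quad|h_j-\tfrac12|<2\delta\text{ and all five odds }\ell/L_\kappa\text{ lie in }J.\tag{15}$$
Under this hypothesis, (14) gives $|\ell-h_j|\le\delta^3$, so $|h_j-\frac12|\le9\delta$. The formulas for $L_\kappa$ give
$$|\ell/L_\kappa-\tfrac12|\le2\big(|\ell-h_j|+|h_j-\tfrac12|\big).$$
So the five odds lie in $I$, and they lie in $J$ if $|h_j-\frac12|<2\delta$.

To exclude the other case, define
$$\psi(h)=\frac{h}{2h-(h-\frac14)(h-\frac12)^2}=\tfrac12+\tfrac18(h-\tfrac12)^2+O(|h-\tfrac12|^3).$$
If $2\delta\le|h_j-\frac12|\le9\delta$, the odds at the guard $g_{(j,*)}$ are at least
$$\psi(h_j)-2\delta^3\ge h^*+\delta^2/5.$$
By (12), this guard adds at least $\delta^4/50$ to the bracket in (13). The other four successors add at least $-320\eta\ge-8\delta^6$. So $H_j>0$, a contradiction. This proves (15).

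*Step 2: $F\ge0$ on $J$.* Let $\Phi$ be the maximum of $(-F)_+$ over all nodes and all odds in $J$. By (11), a negative value of $F$ equals some $H_j$. By (12), (13) and (15), that value is at least $-16\eta\Phi$. Hence $\Phi\le16\eta\Phi$, and $\Phi=0$.

*Step 3: zeros of $F$ are winning.* The function $\psi$ decreases on $[\frac12-2\delta,\frac12]$, and
$$\psi(\tfrac12-\delta)<h^*<\psi(\tfrac12-2\delta).$$
Define $b$ by $\psi(\ell(b))=h^*$, with $\ell(b)$ in this interval. Since $\ell(1)\ge\frac12-\frac\delta4$, we have $b>1$.

Let $Z$ be the set of positions $(x,z)$ with $\ell(z)\in J$ and $F(x,\ell(z))=0$. At such a position, every optimal action is a gap with $H_j=0$. By (15) and Step 2, every term of (13) is then nonnegative, so every term vanishes. This has four consequences:

- The gap satisfies $h_j=\ell(z)$.
- The test of move $j$ holds.
- We have $\psi(\ell(z))\le h^*$, and hence $z\le b$.
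- By (2), every position that the opponent can move to lies in $Z$.

The player can therefore remain in $Z$ for as long as play lasts. So every position of $Z$ is winning, and every optimal action there comes from a winning move.

*Step 4: winning positions are zeros of $F$.* Let $\Phi'$ be the supremum of $F(x,\ell(z))$ over winning positions. It is finite. Take a winning position, a winning move $j$, and the gap with $h_j=\ell(z)$.

In (13), the square and the test term vanish. The term of $g_{(j,*)}$ vanishes because $z\le b$. The terms of accepting guards vanish because $\ell(\lambda z)\in I$ and $\ell(\lambda z)<\frac12$. The remaining terms belong to winning positions. Hence
$$0\le F(x,\ell(z))\le H_j\le16\eta\Phi'.$$
It follows that $\Phi'=0$, and that every winning move gives an optimal gap. This proves parts 1 and 2. Part 3 follows from (2) and property 3 of Theorem 1. ∎

The two parts of the decision-maker's state now have separate roles. The context, meaning the last sample, holds the current node, and the belief holds the register. Chance acts as the opponent: every branch has positive probability, so an optimal policy must win on all of them.

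### 3.3 The Optimal Policy

Call a gap *long* if it lies in $[0.69,0.70]$, and *short* if it lies in $[0.69/\rho,\,0.70/\rho]$. A *decoder* is an algorithm that receives an index $e$ and asks, at successive histories of its choice, whether a policy's gap is long or short. It prints 1 for each long gap and 2 for each short gap.

**Theorem 3 (Universality).** *For every integer $\rho\ge2$, there are a finite model, a decoder, and computable sequences of rationals $p_e$ and $r_e$ with the following properties.*

1. *$R^*(p_e)\ge r_e$, with equality if and only if $\mathcal P_e\ne\emptyset$.*
2. *Suppose that $\mathcal P_e\ne\emptyset$. On every optimal policy for $p_e$, all gaps queried by the decoder are long or short. The sequences printed on these policies are exactly the members of $\mathcal P_e$.*
3. *The first query concerns the first gap. If $\mathcal P_e\neq\emptyset$, every optimal policy for $p_e$ starts by sampling, and its first gap is determined by $e$ and the first printed symbol.*

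**Proof:** Consider the following nondeterministic computation on input $e$. In round $N$ it chooses a symbol from $\{1,2\}$ and then runs program $e$ for $N$ steps. It halts if that program has enumerated a prefix of the symbols chosen so far. The choice sequences of its infinite runs are exactly the members of $\mathcal P_e$.

By Minsky's simulation [13], this computation is performed by one machine with two counters, started at $(2^e,0)$. Its instructions are increment, test-and-decrement, binary choice and halt, and we may take its first instruction to be the first choice.

We turn this machine into a scaling game. Put $\alpha_1=\frac23$ and $\alpha_2=\frac45$, and store the counters $(u_1,u_2)$ as $z=\alpha_1^{u_1}\alpha_2^{u_2}$. By unique factorization, $z$ determines the exponents, even among negative integers. In the description below, unlisted successors are "accept", unlisted moves have test "false", and listed moves have test "true" unless stated otherwise.

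A move can *fork* to nodes $y_1$ and $y_2$ without changing $z$. Its successor for $\alpha_i$ is an auxiliary node, whose only move has successor $y_i$ for $1/\alpha_i$. To *go to* $y$ is to fork to $y$ and $y$.

We use the following checking nodes.

- At $\mathrm{Pow}_i$, move 1 has test "$z=1$", and move 2 has successor $\mathrm{Pow}_i$ for $1/\alpha_i$. Repeating move 2 eventually exceeds the ceiling. So this node is winning exactly when $z=\alpha_i^u$ for an integer $u\ge0$.
- At $\mathrm{Val}$, move 1 goes to $\mathrm{Pow}_2$, and move 2 has successor $\mathrm{Val}$ for $1/\alpha_1$. This node is winning exactly when $z$ encodes two nonnegative counters.

Each instruction becomes a node.

- An increment of counter $i$ has one move, whose successor for $\alpha_i$ is the next instruction.
- At a test-and-decrement of counter $i$, move 1 forks to $\mathrm{Pow}_{3-i}$ and to the zero branch. Move 2 has an auxiliary successor for $1/\alpha_i$, which forks to $\mathrm{Val}$ and to the nonzero branch.
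- At a choice, move $j$ goes to the $j$-th branch.
- At a halt, both tests are "false".

A wrong move at a test-and-decrement loses, either at the ceiling or at the checking node. The correct move passes its check. Thus, for any ceiling $b\ge1$, a position that encodes a configuration is winning exactly when that configuration has an infinite run. Its winning moves are the first steps of such runs.

Apply Theorems 1 and 2 to this game, with the first instruction as the initial state. Put
$$\ell_e=\ell\big(\alpha_1^{2^e}\big),\qquad p_e=\frac{\ell_e}{1+\ell_e},\qquad r_e=\frac{2\ell_e-W(\ell_e)}{1+\ell_e}.$$
Part 1 now follows from Theorem 2.

The decoder simulates the machine and records the nodes that lead from each instruction to the next. At a choice, it queries the policy at the recorded history. It follows branch 1 if the gap is long and branch 2 if it is short.

Suppose that $\mathcal P_e\ne\emptyset$ and that the policy is optimal. By induction and Theorem 2, every recorded history has positive probability, its position is winning, and the policy makes a winning move there. Away from choices, this is the move that the decoder expects. At choices we have $z\le1$, so $\ln(2+\delta z)\in[0.69,0.70]$ and the answer identifies the move. The simulated run is therefore infinite, and the printed sequence belongs to $\mathcal P_e$.

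Conversely, take a member of $\mathcal P_e$. Prescribe its winning moves along the corresponding histories, and any Bellman-optimal actions elsewhere. This policy is optimal, and the decoder prints the given member. This proves part 2. Part 3 follows from Theorem 2, because the first instruction is a choice. ∎

**Corollary 1 (Uncomputable rendezvous).** *Let $D\ge2$ be an integer, and take the model of Theorem 3 with $\rho\ge2D^2$.*

1. *Given rationals $p$ and $r$, it is undecidable whether $R^*(p)\le r$.*
2. *For some rational prior, every oracle that computes the gaps of an optimal policy within a factor $D$ has PA degree. In particular, no optimal policy for this prior is computable.*
3. *No algorithm returns a number within a factor $D$ of an optimal first gap for every rational prior at which sampling is optimal. Even on the priors where the optimal first action is a unique gap, no algorithm does so within a computable time bound.*

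**Proof:** Part 1 follows from the undecidability of $\mathcal P_e\ne\emptyset$.

An approximation within a factor $D$ is at least $0.69/D$ for a long gap, and at most $0.35/D$ for a short one. Such approximations therefore suffice to run the decoder. For part 2, take a nonempty $\mathcal P_e$ whose members all have PA degree.

For part 3, let $e(i)$ be a computable index for the set of sequences whose first symbol differs from the output of program $i$ on input $i$. If there is no output, all sequences are allowed. This set is always nonempty. Applied to $p_{e(i)}$, the supposed algorithm would give a total computable function into $\{1,2\}$ that differs at each $i$ from the output of program $i$. Evaluating this function at its own index gives a contradiction.

Finally, suppose that the algorithm is only correct when the optimal first action is a unique gap, but that it meets a computable time bound there. Stop it at that bound, and use the symbol 1 if it has not answered. Whenever program $i$ outputs 1 or 2 on input $i$, the optimal first gap for $p_{e(i)}$ is unique. So the same contradiction results. ∎

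The next theorem shows that this is as much uncomputability as a finite model allows.

**Theorem 4 (A matching upper bound).** *Given a finite model, a rational prior and a rational $\zeta>0$, one can compute $R^*(p)$ within $\zeta$, together with a policy of risk at most $R^*(p)+\zeta$. An optimal policy exists, and every oracle of PA degree computes one.*

**Proof:** Declaring 1 immediately has risk at most $C_0$. A policy with risk at most $C_0$ reaches its $N$-th sample with probability at most $C_0/(NC_s)$. Forcing it to declare 1 at that point adds at most $C_0^2/(NC_s)$ to its risk.

Policies with at most $N$ samples have finitely many possible patterns of declarations. For each pattern, the risk is a computable continuous function of finitely many gaps in $[0,t_{\max}]$. It can therefore be minimized to any desired accuracy. This proves the first claim.

The policies with gaps in $[0,t_{\max}]$ form a compact product space. Binary expansions give a computable map from $\{1,2\}^{\mathbb N}$ onto this space. Let $R_N(\pi)$ be the expected loss incurred by the first $N$ actions of $\pi$. These functions are continuous, are computable uniformly in $N$, and increase to the risk. The risk is thus lower semicontinuous and attains its minimum.

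A policy is optimal exactly when $R_N(\pi)\le R^*(p)$ for all $N$. Since $R^*(p)$ is computable, a violation can be detected from a finite part of the policy's code. The codes of optimal policies therefore form a nonempty effectively closed set, and an oracle of PA degree computes a member of it. ∎

Together, Corollary 1 and Theorem 4 give an exact answer. An oracle computes an optimal policy for every finite model and every rational prior if and only if it has PA degree.

## 4 Conclusions

The rendezvous structure of [1] cannot be strengthened to an effective rule for the optimal dates. A finite chain, one hidden bit and the freedom to choose when to look are enough for optimal policies to encode every nonempty effectively closed set. Any algorithm for the optimal dates must restrict the time series further, or aim at nearly optimal risk instead.

Our example is large and exactly tuned, and we make no claim about typical models. The construction also uses zero delay cost, since a term linear in $t$ would destroy the identity (13). Whether the same results hold for finite chains with positive delay cost remains open.

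## References

[1] Alaa, A. M., & van der Schaar, M. (2016) Balancing suspense and surprise: Timely decision making with endogenous information acquisition, *Advances in Neural Information Processing Systems*. arXiv:1610.07505.

[2] Frazier, P., & Yu, A. J. (2007) Sequential hypothesis testing under stochastic deadlines, *Advances in Neural Information Processing Systems*.

[3] Jarrett, D., & van der Schaar, M. (2020) Inverse active sensing: Modeling and understanding timely decision-making, *ICML*. arXiv:2006.14141.

[4] Bayraktar, E., & Kravitz, R. (2015) Quickest detection with discretely controlled observations, *Sequential Analysis*, 34, 77–133.

[5] Dyrssen, H., & Ekström, E. (2018) Sequential testing of a Wiener process with costly observations, *Sequential Analysis*, 37.

[6] Krishnamurthy, V. (2012) When to look at a noisy Markov chain in sequential decision making if measurements are costly? arXiv:1208.3291.

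[7] Madani, O., Hanks, S., & Condon, A. (2003) On the undecidability of probabilistic planning and related stochastic optimization problems, *Artificial Intelligence*, 147, 5–34.

[8] Grigore, R., & Kiefer, S. (2018) Selective monitoring, *CONCUR*. arXiv:1806.06143.

[9] Raskin, J.-F., & Sankur, O. (2014) Multiple-environment Markov decision processes, *FSTTCS*. arXiv:1405.4733.

[10] Bordais, B., & Raskin, J.-F. (2026) Multi-environment MDPs with prior and universal semantics. arXiv:2602.10938.

[11] *The complete computational complexity of discounted robust Markov decision processes* (2026). arXiv:2612.22698.

[12] Majumdar, R., Salamati, M., & Soudjani, S. (2020) On decidability of time-bounded reachability in CTMDPs, *ICALP*. arXiv:2006.05498.

[13] Minsky, M. (1967) *Computation: Finite and Infinite Machines*, Prentice-Hall.

[14] Bouyer, P., Brihaye, T., & Markey, N. (2006) Improved undecidability results on weighted timed automata, *Information Processing Letters*, 98, 188–194.

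[15] Rogers, L. C. G., & Pitman, J. W. (1981) Markov functions, *Annals of Probability*, 9, 573–582.

[16] O'Cinneide, C. A. (1990) Characterization of phase-type distributions, *Stochastic Models*, 6, 1–57.

[17] Bertsekas, D. P., & Shreve, S. E. (1978) *Stochastic Optimal Control: The Discrete-Time Case*, Academic Press, Chapter 9.

[18] Scott, D. (1962) Algebras of sets binumerable in complete extensions of arithmetic, *Proceedings of Symposia in Pure Mathematics*, 5, 117–121.

[19] Jockusch, C. G., & Soare, R. I. (1972) $\Pi^0_1$ classes and degrees of theories, *Transactions of the American Mathematical Society*, 173, 33–56.

[20] Powers, V., & Reznick, B. (2000) Polynomials that are positive on an interval, *Transactions of the American Mathematical Society*, 352, 4677–4692.
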